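# A compactness proof of triply fuzzy approximation for hierarchical Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the Extended Bayesian Approximation Theorem of Osoba, Mitaim, and Kosko. The theorem says that uniform approximators of a hyperprior, a prior, and a likelihood combine into a uniform approximator of the posterior density. The original proof tracks error bounds through a product, an integral, and a quotient. The new proof needs none of these bounds and no uniform lower bound on the normalizing integral. It follows one convergent sequence of points and shows that the exact and approximate posteriors have the same limit along it. The proof covers hierarchies of any finite depth and approximators that are discontinuous or change sign. It also removes the hypothesis that the approximators are nonzero almost everywhere.

**Keywords** Additive fuzzy system · Hierarchical Bayes · Uniform approximation · Continuous convergence · Compactness

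## 1 Posterior approximation without error bounds

We show that the usual argument for the continuity of a Bayesian posterior also proves the main theorem of Osoba et al. (2012). That theorem concerns fuzzy approximation of probability density functions (pdfs). Bayes theorem turns a prior pdf $h(\theta)$ and a likelihood $g(x|\theta)$ into the posterior pdf

$$f(\theta|x)=\frac{h(\theta)g(x|\theta)}{\int h(t)g(x|t)\,dt}. \tag{1}$$

Putting fuzzy systems $H$ and $G$ in place of $h$ and $g$ gives the doubly fuzzy posterior $F$. Osoba et al. (2011) proved the following result. It also appears in Osoba (2014, Sect. 8.3.1).

**Theorem 1** *Bayesian Approximation Theorem. Let $\theta$ and $x$ range over compact sets. Let $h$ and $g$ be bounded and continuous and let the denominator of (1) be positive for each $x$. Then $F\to f$ uniformly in $(\theta,x)$ as $H\to h$ and $G\to g$ uniformly.*

A hierarchical model gives the prior a random parameter $\tau$ with hyperprior pdf $\pi(\tau)$. The posterior becomes

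$$f(\theta,\tau|x)\propto \pi(\tau)\,h(\theta|\tau)\,g(x|\theta). \tag{2}$$

The Extended Bayesian Approximation Theorem of Osoba et al. (2012) reaches the same conclusion when three fuzzy systems $\Pi$, $H$, and $G$ replace the three factors in (2). The original statements of both theorems also assume that the product of the approximators is nonzero almost everywhere. Theorem 2 below contains both results without that assumption.

The original proof takes seventeen numbered displays before it turns to marginals. It expands the error in the product and integrates that error. It then bounds the error in the quotient from both sides with the help of the extreme value theorem.

Related stability results also bound the numerator and the normalizer separately. Stuart (2010) and Sprungk (2020) do so for perturbed posteriors in distances such as the Hellinger distance. Dolera and Mainini (2020) do so for perturbed data in total variation. These distances do not control a density at every point. The closest recent result is that of Tsimpos et al. (2026). They show that conditioning is a continuous operator on continuous joint densities over a compact domain when the marginals have a positive lower bound. Their Lemmas D.1 and D.2 reduce the case of a positive marginal to that case. Section 4.2 writes out the shortest proof of Theorem 2 that we know by way of such bounds.

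Our proof rests on two older ideas. The first is the *continuous convergence* of Hahn (1921) and Carathéodory (1929). It tests uniform convergence on a compact set along convergent sequences of points. The second is that dominated convergence makes a posterior continuous in the data. Latz (2020) uses this fact to replace Lipschitz estimates with continuity arguments for a fixed model. Our contribution is to let the approximators vary along with the point. Then this one continuity argument proves the whole approximation theorem. We know of no earlier proof of the theorem by this route. The proof is in the Appendix and assumes no result from the works above.

## 2 Additive fuzzy systems

This section shows that fuzzy approximators of any accuracy exist. Osoba et al. (2012) cite this fact as a premise. We prove it only to keep the paper self-contained. The proof of Theorem 2 does not use it.

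### 2.1 SAM systems as convex sums

A standard additive model (SAM) has finitely many if-then rules (Kosko 1996). Rule $j$ has an if-part set function $a_j$ and a then-part set with centroid $c_j$. Equal rule weights and equal then-part volumes give the output

$$\Phi(y)=\frac{\sum_j a_j(y)\,c_j}{\sum_j a_j(y)}. \tag{3}$$

So $\Phi(y)$ is a convex combination of the centroids of the rules that fire at $y$ if the set functions are nonnegative.

### 2.2 Uniform approximation with SAMs

The next lemma is a one-sided form of the Fuzzy Approximation Theorem. Its proof is the covering argument of Kosko (1994) with shifted centroids.

**Lemma 1** *Let $\varphi$ be continuous on a compact set $Y\subset\mathbb{R}^d$ and let $\delta>0$. Then some continuous SAM $\Phi$ satisfies $\varphi<\Phi<\varphi+\delta$ on $Y$.*

*Proof* Uniform continuity gives $\rho>0$ such that $|\varphi(y)-\varphi(y')|<\delta/2$ if $\|y-y'\|<\rho$. Cover $Y$ with finitely many open balls of radius $\rho$ and centers $y_j\in Y$. Put $a_j(y)=\max\{0,\,1-\|y-y_j\|/\rho\}$ and $c_j=\varphi(y_j)+\delta/2$. At least one rule fires at each $y\in Y$. Every rule that fires at $y$ has its centroid in the interval $(\varphi(y),\varphi(y)+\delta)$. So the convex combination (3) lies in that interval. □

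## 3 Uniform approximation of hierarchical posteriors

We keep the standing assumptions of Osoba et al. (2012). The parameter vector $z$ ranges over a compact Euclidean set $\mathcal{D}$. So $\mathcal{D}$ has finite Lebesgue measure $m(\mathcal{D})$. The data $x$ ranges over a compact Euclidean set $\mathcal{X}$.

Let $\varphi_1,\ldots,\varphi_r$ be the pdfs that the model multiplies. The triply fuzzy case has $z=(\theta,\tau)$ and the three factors $\pi$, $h$, and $g$. The joint-prior variant has the two factors $p=\pi h$ and $g$. Theorem 1 has $z=\theta$ and the two factors $h$ and $g$. Each further level of hyperprior adds one factor.

Each factor depends on some of the coordinates of $(z,x)$. Its domain is the corresponding projection of $\mathcal{D}\times\mathcal{X}$ and so is compact. A *$\delta$-approximator* of $\varphi_i$ is any Borel function $\Phi_i$ on that domain with $|\Phi_i-\varphi_i|\le\delta$ everywhere. It can be a SAM or a neural network or a histogram. We view all these functions as functions of $(z,x)$ and define

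$$u=\varphi_1\cdots\varphi_r,\qquad q(x)=\int_{\mathcal{D}}u(s,x)\,ds,\qquad f(z|x)=\frac{u(z,x)}{q(x)}, \tag{4}$$

$$U=\Phi_1\cdots\Phi_r,\qquad Q(x)=\int_{\mathcal{D}}U(s,x)\,ds,\qquad F(z|x)=\frac{U(z,x)}{Q(x)}. \tag{5}$$

**Theorem 2** *Extended Bayesian Approximation Theorem. Let the factors $\varphi_1,\ldots,\varphi_r$ be bounded and continuous and let $q(x)>0$ for each $x\in\mathcal{X}$. Then for each $\epsilon>0$ there is a $\delta>0$ such that every choice of $\delta$-approximators gives*

$$Q(x)>0\quad\text{and}\quad |F(z|x)-f(z|x)|<\epsilon \tag{6}$$

*at every point $(z,x)\in\mathcal{D}\times\mathcal{X}$.*

The proof in the Appendix uses two textbook facts (Folland 1999). The first is that every sequence in a compact Euclidean set has a subsequence that converges in that set. The second is the bounded convergence theorem: If uniformly bounded measurable functions converge pointwise on a set of finite measure then their integrals converge to the integral of the limit. The first fact supplies all the uniformity in (6).

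The positivity of $Q$ is here part of the conclusion. This matters for approximators such as sinc SAMs that can take negative values. A signed product can be nonzero almost everywhere and still integrate to zero.

The theorem can fail if the data can escape to infinity. Take the uniform prior on $[0,1]$ and the likelihood $N(\theta,1)$ with $x\in\mathbb{R}$. Put $H=h$ and $G=g+\delta$ for any $\delta>0$. Then $f(0|x)\to0$ while $F(0|x)\to1$ as $x\to\infty$.

## 4 Fuzzy posteriors and comparison with the direct estimate

### 4.1 SAM posteriors and their marginals

Two corollaries recover the remaining claims that Osoba et al. (2012) attach to the theorem. Both assume the hypotheses of Theorem 2.

**Corollary 2.1** *Triply fuzzy approximation. For each $\epsilon>0$ there are SAMs $\Pi$, $H$, and $G$ such that $F=\Pi HG/Q$ is a positive pdf on $\mathcal{D}$ for each $x$ and $|F-f|<\epsilon$ on $\mathcal{D}\times\mathcal{X}$. The same holds for any finite number of factors.*

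*Proof* Take $\delta$ from Theorem 2 and apply Lemma 1 to each factor on its own domain. The resulting SAMs are $\delta$-approximators. They are positive because they exceed nonnegative functions. □

Multiplying out the sums (3) shows that this $F$ is itself a SAM for each $x$. Its if-part sets are products of if-part sets. Its centroids are products of centroids divided by $Q(x)$. This observation is Theorem 3 of Osoba et al. (2012).

**Corollary 2.2** *Approximation of marginals. The $\theta$-marginal of $F(\theta,\tau|x)$ converges to that of $f(\theta,\tau|x)$ uniformly in $(\theta,x)$ as $\delta\to0$.*

*Proof* Each section $\mathcal{D}_\theta=\{\tau:(\theta,\tau)\in\mathcal{D}\}$ lies in the compact projection $T$ of $\mathcal{D}$ onto the $\tau$ coordinates. So (6) gives

$$\left|\int_{\mathcal{D}_\theta}F(\theta,\tau|x)\,d\tau-\int_{\mathcal{D}_\theta}f(\theta,\tau|x)\,d\tau\right|\le\epsilon\,m(T) \tag{7}$$

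for all $\theta$ and $x$. □

### 4.2 What the compactness proof removes

A fair comparison should use the best form of the error-bound method. The standard quotient identity of posterior stability theory shortens the original proof to five steps. Let $M$ bound all the factors.

1. Bounded convergence shows that $q$ is continuous.
2. The extreme value theorem gives $c=\min_x q(x)>0$.
3. Expanding the product gives $|U-u|\le\eta$ where $\eta=(M+\delta)^r-M^r$.
4. Integrating gives $|Q-q|\le m(\mathcal{D})\eta$. So $Q\ge c-m(\mathcal{D})\eta>0$ for small $\delta$.
5. The quotient identity and the bound $f\le M^r/c$ give

$$|F-f|=\frac{|(U-u)-f\,(Q-q)|}{Q}\le\frac{\eta\,\bigl(1+m(\mathcal{D})M^r/c\bigr)}{c-m(\mathcal{D})\eta}. \tag{8}$$

The right side tends to zero with $\delta$.

The first two steps are only preparation in this method. The Appendix shows that their ingredients already suffice. It runs the argument of Step 1 with the approximators inside the integral. It extracts one convergent subsequence as in the usual proof of the theorem behind Step 2. The limit rules for products and quotients of real sequences then take the place of Steps 3–5. The proof never forms the errors $U-u$ and $Q-q$. It uses the positivity of $q$ at just one point.

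The compactness proof gives no formula for $\delta$. The theorem asserts none. Inequality (8) supplies one when an application needs a rate.

## 5 Conclusion

Uniform approximation of a hierarchical posterior follows from one convergent subsequence and the bounded convergence theorem. The argument does not grow with the depth of the hierarchy. It asks only that the approximators be measurable and uniformly close to their targets. It does fix the number of factors. So it leaves aside the question of how accurate the rules must be when iterative inference adds a new likelihood factor in each round.

## Appendix: Proof of Theorem 2

We repeat the statement in the notation of (4) and (5).

**Theorem 2** *Let the factors $\varphi_1,\ldots,\varphi_r$ be bounded and continuous and let $q(x)>0$ for each $x\in\mathcal{X}$. Then for each $\epsilon>0$ there is a $\delta>0$ such that every choice of $\delta$-approximators gives $Q(x)>0$ and $|F(z|x)-f(z|x)|<\epsilon$ at every point $(z,x)\in\mathcal{D}\times\mathcal{X}$.*

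*Proof* Suppose that no $\delta$ works for some $\epsilon$. Then for each $n$ there are $\frac1n$-approximators and a point $(z_n,x_n)$ at which the conclusion fails. Write $U_n$, $Q_n$, and $F_n$ for the resulting functions (5). Compactness gives a subsequence along which $(z_n,x_n)\to(z,x)\in\mathcal{D}\times\mathcal{X}$. Take all limits along this subsequence.

Let $s_n\to s$ in $\mathcal{D}$. The $i$th factor of $U_n(s_n,x_n)$ lies within $1/n$ of $\varphi_i(s_n,x_n)$ and so tends to $\varphi_i(s,x)$. Thus

$$U_n(s_n,x_n)\to u(s,x). \tag{9}$$

The constant sequences $s_n=s$ show that $U_n(\cdot,x_n)\to u(\cdot,x)$ pointwise. Also $|U_n|\le(M+1)^r$ if $M$ bounds the factors. So bounded convergence gives $Q_n(x_n)\to q(x)>0$. Hence $Q_n(x_n)>0$ for large $n$. The sequence $s_n=z_n$ in (9) now gives

$$F_n(z_n|x_n)=\frac{U_n(z_n,x_n)}{Q_n(x_n)}\to\frac{u(z,x)}{q(x)}. \tag{10}$$

The derivation of (10) applies to any $\frac1n$-approximators and thus to the exact factors themselves. So $f(z_n|x_n)$ has the same limit. Then $|F_n(z_n|x_n)-f(z_n|x_n)|<\epsilon$ for large $n$. This contradicts the choice of $(z_n,x_n)$. □

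## References

Carathéodory, C. (1929). Stetige Konvergenz und normale Familien von Funktionen. *Mathematische Annalen, 101*, 515–533.

Dolera, E., & Mainini, E. (2020). On uniform continuity of posterior distributions. *Statistics and Probability Letters, 157*, 108627.

Folland, G. B. (1999). *Real analysis: Modern techniques and their applications* (2nd ed.). New York, NY: Wiley.

Hahn, H. (1921). *Theorie der reellen Funktionen*. Berlin: Springer.

Kosko, B. (1994). Fuzzy systems as universal approximators. *IEEE Transactions on Computers, 43*(11), 1329–1333.

Kosko, B. (1996). *Fuzzy engineering*. Englewood Cliffs, NJ: Prentice Hall.

Latz, J. (2020). On the well-posedness of Bayesian inverse problems. *SIAM/ASA Journal on Uncertainty Quantification, 8*(1), 451–482. arXiv:1902.10257.

Osoba, O. (2014). *Noise benefits in expectation-maximization algorithms*. Ph.D. dissertation, University of Southern California. arXiv:1411.6622.

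Osoba, O., Mitaim, S., & Kosko, B. (2011). Bayesian inference with adaptive fuzzy priors and likelihoods. *IEEE Transactions on Systems, Man, and Cybernetics, Part B, 41*(5), 1183–1197.

Osoba, O., Mitaim, S., & Kosko, B. (2012). Triply fuzzy function approximation for hierarchical Bayesian inference. *Fuzzy Optimization and Decision Making, 11*, 241–268.

Sprungk, B. (2020). On the local Lipschitz stability of Bayesian inverse problems. *Inverse Problems, 36*(5), 055015. arXiv:1906.07120.

Stuart, A. M. (2010). Inverse problems: A Bayesian perspective. *Acta Numerica, 19*, 451–559.

Tsimpos, P., Calvello, E., Belhadji, A., & Nelsen, N. H. (2026). One operator for many densities: Amortized approximation of conditioning by neural operators. arXiv:2605.06873.
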